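# An Elementary Convergence Proof for the Lie-Bracket Eigenvalue and Singular Value Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moore, Mahony, and Helmke introduced the Lie-bracket algorithm for diagonalising a real symmetric matrix, together with a constant and a variable step-size. For a diagonal target with strictly decreasing entries, they proved that every solution converges, that the sorted diagonal matrix is locally exponentially stable, and that all other equilibria are unstable. This paper gives a short, self-contained proof of that theorem, covering both step-sizes and repeated eigenvalues at once. The main step bounds the distance from the potential to a fixed finite set by a multiple of the squared norm of the Lie-bracket. It is read off from the diagonal of a positive semidefinite matrix, and no tangent space, Hessian, or linearisation is needed. The same argument treats the singular value algorithm, whose published stability statement needs an exception for square nonsingular matrices.

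**Key words.** double-bracket equation, eigenvalue decomposition, singular value decomposition, Temple's inequality, exponential stability

**AMS subject classifications.** 15A18, 65F15

## 1. Introduction

Brockett [3] showed that a real symmetric matrix can be diagonalised by following the double-bracket equation

$$\dot H=[H,[H,N]],\tag{1}$$

where $[A,B]=AB-BA$ and $N$ is a fixed target matrix. Moore, Mahony, and Helmke [9] turned this flow into the *Lie-bracket algorithm*

$$H_{k+1}=e^{-\alpha_k[H_k,N]}H_ke^{\alpha_k[H_k,N]}\tag{2}$$

and gave two explicit choices of $\alpha_k$. Their main result [9, Thm. 4.4] establishes convergence and decides the stability of every equilibrium. The algorithm is also treated in [6, §2.3], and it has found a use in quantum computing [5].

The proof in [9] makes a separate error estimate for each step-size and obtains convergence by compactness. It then quotes the classification of the critical points of the potential from [6], and linearises the constant-step recursion on a tangent space. The variable step-size need not extend continuously to the equilibria, so it requires a further comparison argument in an appendix.

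Other work offers alternatives to parts of this proof. Brockett [4] bounded the second derivative of the potential along a step (see also [11, Ex. 3.6]), and we use his estimate. Smith [11, Thm. 3.3] derived a linear rate for a convergent Riemannian descent sequence with exact line search from a positive definite Hessian; see [2, Chap. 4] for the general theory. Liu, Wu, and So [8] proved a local Łojasiewicz inequality with exponent $1/2$ for the corresponding trace function on a Stiefel manifold. This gives linear convergence of line-search methods for arbitrary spectra. Recently Abdul Rahman, Karabacak, and Wisniewski [1] obtained explicit local rates for the Hermitian form of (2) with small constant steps.

The rate arguments in [8], [9], and [11] rest on the geometry near the critical points, in the form of an error bound, a linearisation, or a Hessian. Here that work is replaced by one observation: if $a<b$ are consecutive eigenvalues of $H$, then $(H-aI)(H-bI)$ has a nonnegative diagonal. This is the classical argument behind the inequalities of Temple [12] and Kato [7]. It yields in a few lines a global inequality, Lemma 2.1, whose closest predecessor known to us is [8, Thm. 1]. The standard argument of Polyak [10] then gives convergence and its rate together, before any equilibrium has been identified. A plane rotation settles the remaining stability questions. The contribution of this paper is this route to the theorem, rather than the classical ingredients. None of the cited results is assumed.

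Section 2 fixes notation and proves the inequality for the potential. Section 3 treats the two step-sizes together, and §4 completes the proof of the main theorem. Section 5 applies the same estimates to singular values, and §6 concludes.

## 2. The algorithm and its potential

Let $H_0$ and $N$ be real symmetric $n\times n$ matrices with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\mu_1\ge\dots\ge\mu_n$, respectively. All norms are Frobenius norms. On the set

$$M=\{U^TH_0U\mid U\in O(n)\}$$

consider the potential

$$\psi(H)=\|H-N\|^2=\|H_0\|^2+\|N\|^2-2\operatorname{tr}(NH).$$

For $H\in M$ write $X=[H,N]$. This matrix is skew-symmetric, so $e^{\alpha X}$ is orthogonal and (2) stays in $M$. Moreover,

$$\operatorname{tr}(N[H,X])=-\operatorname{tr}(X^2)=\|X\|^2.\tag{3}$$

The constant and variable step-sizes of [9] are

$$\alpha^c=\frac1{4\|H_0\|\,\|N\|},\qquad
\alpha^*(H)=\frac1{2\|X\|}\log\left(1+\frac{\|X\|^2}{\|H_0\|\,\|[N,X]\|}\right).\tag{4}$$

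A *solution* is a sequence in $M$ obeying (2) with $\alpha_k=\alpha^c$ or with $\alpha_k=\alpha^*(H_k)$. An *equilibrium* is a point where $X=0$. There the recursion stands still and no step-size is needed. All constants below depend only on the two spectra, so any point of $M$ may serve as the initial condition.

An equilibrium $D$ is *locally exponentially asymptotically stable* if there are $K>0$ and $0<\rho<1$ such that $\|H_k-D\|\le K\rho^k\|H_0-D\|$ for every solution starting close enough to $D$. It is *strictly unstable* if it has a neighbourhood $W$ such that there are solutions starting arbitrarily close to $D$ that eventually remain outside $W$.

**Condition 2.1.** *$N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_n$.*

This condition is not needed until Theorem 4.2. Until then we assume only that neither $H_0$ nor $N$ is a multiple of the identity, since otherwise every solution is constant. Let $g>0$ and $\delta>0$ be the least distances between distinct eigenvalues of $H_0$ and of $N$, respectively.

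Given $H\in M$, take an orthonormal basis in which $N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $h_{ij}=0$ whenever $i\ne j$ and $\mu_i=\mu_j$. Under Condition 2.1 the standard basis will do. In general, diagonalise the compression of $H$ to each eigenspace of $N$. In this basis $X$ has entries $x_{ij}=(\mu_j-\mu_i)h_{ij}$, and $[N,X]$ has entries $(\mu_i-\mu_j)x_{ij}$. Hence

$$\delta^2\sum_{i\ne j}h_{ij}^2\le\|X\|^2,\qquad \delta\|X\|\le\|[N,X]\|\le2\|N\|\,\|X\|.\tag{5}$$

In particular, $\alpha^*(H)$ is defined whenever $X\ne0$.

**Lemma 2.1.** *There is a finite set $F\subset\mathbb R$ such that, with $C=4\|N\|/(g\delta^2)$,*

$$\operatorname{dist}(\psi(H),F)\le C\,\|[H,N]\|^2\qquad\text{for all }H\in M.$$

*Proof.* Let $F$ consist of the numbers $\|H_0\|^2+\|N\|^2-2\sum_i\mu_id_i$, where each $d_i$ is an eigenvalue of $H_0$, with repetitions freely allowed.

Work in the basis above. Each $h_{ii}$ lies in $[\lambda_n,\lambda_1]$, and hence in an interval $[a,b]$ whose ends are consecutive distinct eigenvalues. The matrix $(H-aI)(H-bI)$ is positive semidefinite. Its $i$th diagonal entry is therefore nonnegative, which says that

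$$(h_{ii}-a)(b-h_{ii})\le\sum_{j:\,j\ne i}h_{ij}^2.$$

Let $d_i$ be an end of $[a,b]$ nearest to $h_{ii}$. The other end is at distance at least $g/2$, so the left side is at least $\frac g2|h_{ii}-d_i|$. Summing over $i$ and using (5) gives

$$\operatorname{dist}(\psi(H),F)\le2\Big|\sum_i\mu_i(h_{ii}-d_i)\Big|\le\frac{4\|N\|}{g}\sum_{i\ne j}h_{ij}^2\le C\|X\|^2.\qquad\square$$

## 3. Step-size estimates

Both step-sizes lie in an interval on which Brockett's second-derivative estimate [4] guarantees descent. Their continuity plays no part. Put $\gamma=\alpha^c/2$.

**Lemma 3.1.** *Let $H^+$ be the result of one step from $H\in M$ with either step-size in (4). Then*

$$\psi(H)-\psi(H^+)\ge\gamma\|X\|^2,\qquad \|H^+-H\|\le\|X\|/\delta.\tag{6}$$

*Proof.* We may assume $X\ne0$. Set

$$\beta=\frac{\|X\|}{2\|H_0\|\,\|[N,X]\|},\qquad\text{so that}\qquad\alpha^*=\frac{\log(1+2\beta\|X\|)}{2\|X\|}.$$

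By (5), $\alpha^c\le\beta\le1/(2\delta\|H_0\|)$. Also $2\alpha^c\|X\|\le1$, because $\|X\|\le2\|H_0\|\,\|N\|$. Since $\log(1+s)\le s$ for $s\ge0$ and $\log(1+s)\ge s/2$ for $0\le s\le1$, we have

$$\beta\ge\alpha^*\ge\frac{\log(1+2\alpha^c\|X\|)}{2\|X\|}\ge\gamma.$$

Thus either step-size $\alpha$ lies in $[\gamma,\beta]$.

The curve $H(t)=e^{-tX}He^{tX}$ has velocity $H'(t)=[H(t),X]$, of norm at most $2\|H_0\|\,\|X\|$. As $\alpha\le1/(2\delta\|H_0\|)$, the second inequality in (6) follows.

For the first, let $f(t)=\operatorname{tr}(NH(t))$, so that $f'(t)=\operatorname{tr}(H(t)[X,N])$. By (3) and the Cauchy–Schwarz inequality,

$$f'(0)=\|X\|^2,\qquad |f''(t)|\le\|H'(t)\|\,\|[N,X]\|\le\|X\|^2/\beta.$$

Taylor's theorem now gives

$$\psi(H)-\psi(H^+)=2\big(f(\alpha)-f(0)\big)\ge\Big(2\alpha-\frac{\alpha^2}\beta\Big)\|X\|^2\ge\alpha\|X\|^2\ge\gamma\|X\|^2.\qquad\square$$

## 4. Convergence and stability analysis

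Choose $\eta>0$ so that distinct points of $F$ are at least $2\eta$ apart, and set

$$\rho=\Big(1-\frac\gamma C\Big)^{1/2}=\Big(1-\frac{g\delta^2}{32\|H_0\|\,\|N\|^2}\Big)^{1/2}.$$

Since $g\le2\|H_0\|$ and $\delta\le2\|N\|$, we have $0<\rho<1$.

**Proposition 4.1.** *Every solution converges to an equilibrium $H_\infty\in M$. There is a constant $K$, the same for all solutions, such that $\psi(H_l)-\psi(H_\infty)\le\eta$ implies*

$$\|H_k-H_\infty\|\le K\rho^{k-l}\|H_l-H_\infty\|\qquad\text{for all }k\ge l.\tag{7}$$

*Proof.* Write $X_k=[H_k,N]$. By (6), $\psi(H_k)$ decreases to a limit $\psi_\infty\ge0$, and $X_k\to0$. Lemma 2.1 then gives $\psi_\infty\in F$.

Put $e_k=\psi(H_k)-\psi_\infty$, and take any $l$ with $e_l\le\eta$. For $k\ge l$, the number $\psi_\infty$ is a point of $F$ nearest to $\psi(H_k)$, so the two lemmas read

$$e_k\le C\|X_k\|^2,\qquad \gamma\|X_k\|^2\le e_k-e_{k+1}.$$

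Hence $e_{k+1}\le\rho^2e_k$, and

$$\gamma\|X_k\|^2\le e_k\le\rho^{2(k-l)}e_l\le C\rho^{2(k-l)}\|X_l\|^2.$$

By the second inequality in (6), the step lengths are bounded by a geometric sequence. So $H_k$ has a limit $H_\infty$ in the closed set $M$, with $[H_\infty,N]=\lim X_k=0$ and $\psi(H_\infty)=\psi_\infty$. Summing the step lengths gives

$$\|H_k-H_\infty\|\le\frac{\sqrt{C/\gamma}}{\delta(1-\rho)}\,\rho^{k-l}\|X_l\|.$$

Finally, $\|X_l\|=\|[H_l-H_\infty,N]\|\le2\|N\|\,\|H_l-H_\infty\|$, which yields (7). $\square$

We can now prove the main theorem of [9].

**Theorem 4.2** (Moore, Mahony, and Helmke [9, Thm. 4.4]). *Let $H_0$ be any real symmetric $n\times n$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $N$ satisfy Condition 2.1. With either step-size in (4), the following statements hold for the recursion (2) on $M$.*

(i) *Each step preserves the eigenvalues.*

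(ii) *$\psi(H_{k+1})<\psi(H_k)$ whenever $[H_k,N]\ne0$.*

(iii) *A matrix $H\in M$ is a fixed point if and only if $[H,N]=0$.*

(iv) *The fixed points coincide with the stationary points of (1) in $M$.*

(v) *Every solution converges to an equilibrium.*

(vi) *The equilibrium $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is locally exponentially asymptotically stable, and every other equilibrium is strictly unstable.*

*Proof.* If $H_0$ is a multiple of the identity, then $M=\{\Lambda\}$ and all the statements are trivial. Otherwise $n\ge2$ and the preceding results apply. Part (i) was noted in §2, and (ii) and (iii) follow from (6). By (3), $[H,X]=0$ if and only if $X=0$, which gives (iv). Part (v) is contained in Proposition 4.1.

For (vi), Condition 2.1 shows that the equilibria are the diagonal matrices in $M$, so there are finitely many. Let $D=\operatorname{diag}(d_1,\dots,d_n)\ne\Lambda$ be one of them. Then $d_i<d_j$ for some $i<j$, and $\kappa=(\mu_i-\mu_j)(d_j-d_i)$ is positive. Let $J$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Passing from $D$ to $D(\theta)=e^{-\theta J}De^{\theta J}$ adds $(d_j-d_i)\sin^2\theta$ to the $i$th diagonal entry and subtracts the same amount from the $j$th. Therefore

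$$\psi(D(\theta))=\psi(D)-2\kappa\sin^2\theta.\tag{8}$$

For every small $\theta\ne0$, the solution starting at $D(\theta)$ thus converges to an equilibrium of lower potential than $D$. As there are finitely many equilibria, $D$ is strictly unstable.

This also shows that no $D\ne\Lambda$ has least potential among the equilibria. Hence $\psi(\Lambda)<\psi(D)$ for all such $D$. Any initial condition close enough to $\Lambda$ has potential below all these values $\psi(D)$, and below $\psi(\Lambda)+\eta$. Its solution can converge only to $\Lambda$, and (7) with $l=0$ is the required estimate. $\square$

*Remark* 4.1. The instability is itself exponential. Since $[D(\theta),N]=\kappa\sin\theta\cos\theta\,J$, one step sends $D(\theta)$ to $D(\theta+\alpha\kappa\sin\theta\cos\theta)$. While $0<\theta\le\pi/4$, the angle therefore grows by a factor of at least $1+\gamma\kappa/2$ per step.

*Remark* 4.2. Proposition 4.1 gives $\|H_k-H_\infty\|=O(\rho^k)$ for every solution, including those that end at an unstable equilibrium, and it allows $N$ to have repeated eigenvalues. The implied constant depends on the solution. We make no claim that $\rho$ is sharp.

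## 5. The singular value algorithm

Now let $H_0$ be a nonzero real $m\times n$ matrix, $m\ge n$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. In this section $\operatorname{diag}$ denotes an $m\times n$ diagonal matrix. Put

$$S=\{V^TH_0U\mid V\in O(m),\ U\in O(n)\},$$

$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\Sigma^-=\operatorname{diag}(\sigma_1,\dots,\sigma_{n-1},-\sigma_n).$$

**Condition 5.1.** *$N=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1>\dots>\mu_n>0$.*

Write $A=HN^T-NH^T$ and $B=H^TN-N^TH$, and call $H\in S$ an equilibrium if $A=B=0$. The singular value algorithm of [9] is

$$H_{k+1}=e^{-\alpha_kA_k}H_ke^{\alpha_kB_k}.\tag{9}$$

As in [9], we pass to symmetric matrices. Block multiplication gives

$$\widehat H:=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad[\widehat H,\widehat N]=\begin{pmatrix}A&0\\0&B\end{pmatrix}.\tag{10}$$

The step-size in (9) is either choice in (4), evaluated for $\widehat H_k$ and $\widehat N$.

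**Theorem 5.1.** *Under Condition 5.1, the following statements hold for (9).*

(i) *Solutions stay in $S$, and $\psi(H_k)=\|H_k-N\|^2$ decreases strictly at each step unless $H_k$ is an equilibrium.*

(ii) *The fixed points, the equilibria, and the stationary points of $\dot H=HB-AH$ in $S$ coincide.*

(iii) *Every solution converges exponentially to an equilibrium.*

(iv) *The equilibrium $\Sigma$ is locally exponentially asymptotically stable in $S$, and so is $\Sigma^-$ if $m=n$. Every other equilibrium is strictly unstable.*

*Proof.* By (10), the map $H\mapsto\widehat H$ turns (9) into (2), and the differential equation in (ii) into (1). It multiplies distances by $\sqrt2$. Neither $\widehat H_0$ nor $\widehat N$ is a multiple of the identity, and the exponentials in (9) are orthogonal. Thus (3), (6), and Proposition 4.1 give (i)–(iii), together with an estimate of the form (7) on $S$.

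At an equilibrium, $\mu_jh_{ij}=\mu_ih_{ji}$ and $\mu_ih_{ij}=\mu_jh_{ji}$ for $i,j\le n$, while $\mu_jh_{ij}=0$ for $i>n$. By Condition 5.1, the equilibria are therefore the finitely many matrices $D=\operatorname{diag}(d_1,\dots,d_n)$ in $S$. In each of the following cases, a rotation through a small angle $\theta\ne0$ lowers the potential.

- If $d_i<d_j$ for some $i<j$, rotate rows and columns $i,j$ as in (8).
- If $d_i+d_j<0$ for some $i<j$, do the same with the row rotation reversed. The potential changes by $2(\mu_i+\mu_j)(d_i+d_j)\sin^2\theta$.
- If $m>n$ and $d_n<0$, rotate rows $n$ and $n+1$. The potential changes by $2\mu_nd_n(1-\cos\theta)$.

In each case, as in Theorem 4.2, $D$ is strictly unstable. If no case applies, then $d_1\ge\dots\ge d_{n-1}\ge|d_n|$, with $d_n\ge0$ when $m>n$. The remaining candidates are thus $\Sigma$ and, if $m=n$, $\Sigma^-$.

If $m>n$ or $\sigma_n=0$, there is one candidate, and the last paragraph of the proof of Theorem 4.2 proves its stability. Otherwise the sign of the determinant splits $S$ into two parts, each open and closed and each containing one candidate. Both parts are invariant, since the exponentials in (9) have determinant one. The same paragraph then applies within each part. $\square$

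*Remark* 5.1. Theorem 5.2(v) of [9] names $\Sigma$ as the only stable equilibrium. This agrees with Theorem 5.1 unless $H_0$ is square and nonsingular. In that case $\Sigma^-$ is a second stable equilibrium, and no solution with negative determinant can approach $\Sigma$. The obstruction is the familiar determinant constraint of the Procrustes problem over rotations.

## 6. Conclusion

The convergence theorem for the Lie-bracket algorithm follows from two elementary lemmas. One says that a step lowers the potential by at least a multiple of $\|[H,N]\|^2$ and moves $H$ by at most a multiple of $\|[H,N]\|$. The other says that the potential is within a multiple of $\|[H,N]\|^2$ of a finite set. Together they give exponential convergence of every solution for both step-sizes, and plane rotations then identify the stable limits in the eigenvalue and singular value problems.

## References

[1] S. Abdul Rahman, Ö. Karabacak, and R. Wisniewski, *Double-bracket quantum algorithms for preparing multiple excited states*, arXiv:2611.22774, 2026.

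[2] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, Princeton, NJ, 2008.

[3] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146 (1991), pp. 79–91.

[4] R. W. Brockett, *Differential geometry and the design of gradient algorithms*, Proc. Sympos. Pure Math., 54, Part 1 (1993), pp. 69–92.

[5] M. Gluza, *Double-bracket quantum algorithms for diagonalization*, arXiv:2206.11772, 2022.

[6] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*, Springer-Verlag, London, 1994.

[7] T. Kato, *On the upper and lower bounds of eigenvalues*, J. Phys. Soc. Japan, 4 (1949), pp. 334–339.

[8] H. Liu, W. Wu, and A. M.-C. So, *Quadratic optimization with orthogonality constraints: explicit Łojasiewicz exponent and linear convergence of line-search methods*, arXiv:1510.01025, 2015.

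[9] J. B. Moore, R. E. Mahony, and U. Helmke, *Numerical gradient algorithms for eigenvalue and singular value calculations*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 881–902.

[10] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. Math. Phys., 3 (1963), pp. 864–878.

[11] S. T. Smith, *Optimization techniques on Riemannian manifolds*, Fields Inst. Commun., 3 (1994), pp. 113–136; also arXiv:1407.5965.

[12] G. Temple, *The theory of Rayleigh's principle as applied to continuous systems*, Proc. Roy. Soc. London Ser. A, 119 (1928), pp. 276–293.
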